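# Cutoff for the Hastings–Metropolis Algorithm with an Adaptive Histogram Proposal

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Chauveau & Vandekerkhove (2002) accelerate the independence sampler by proposing from a histogram of the law of the chain, estimated from parallel copies. We determine how many iterations this principle needs in high dimension. The chain starts uniformly on $[0,1]^s$, and the target $f$ is a bounded perturbation of a non-degenerate product of log-Lipschitz densities. With the full histogram, at least $(1-o(1))\int f\log_2 f$ iterations are needed, however many copies are used. This number is of order $s$, and it is attained. Our main result is that a cruder estimate is much faster. Let the proposal be the product of the clipped one-dimensional histograms of $s^3$ copies, renewed at each step. Then the total variation distance has a cutoff at time $L/v^*$, which is of order $\sqrt s$. Here $L$ is the Fisher length of the tempering path of the product, and $v^*$ is the universal constant solving $\mathbb E\max_{j\ge1}(Z_j-jv)=0$ for independent standard normal $Z_j$. No other deterministic choice of updating times improves the order $\sqrt s$ for this proposal.

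*Key words:* adaptive algorithm, cutoff, Hastings–Metropolis algorithm, lower bound, parallel chains, tempering

## 1. Introduction

The independence sampler simulates a density $f$, known up to a constant, by correcting draws from a proposal density. When the proposal $q_n$ depends on time, the step $X_n\to X_{n+1}$ is the following.

(1) Draw $Y_n\sim q_n$, independently of $X_n$.

(2) Form $\Lambda_n=\log\{f(Y_n)q_n(X_n)/(f(X_n)q_n(Y_n))\}$.

(3) Move to $Y_n$ with probability $\min\{1,e^{\Lambda_n}\}$, and otherwise stay at $X_n$.

A fixed proposal $q\ge af$ gives convergence at rate $(1-a)^n$ (Mengersen & Tweedie, 1996; Holden, 1998). Chauveau & Vandekerkhove (2002) run many copies of the chain. At prescribed *mutation times* they take for proposal a histogram estimate of the density $p^n$ of $X_n$, and discard the copies that were used. For Lipschitz targets bounded below on a compact set, they show that the resulting rate is eventually better than that of the initial proposal. They leave open the choice of mutation times, and suggest kernel estimates for high dimensions.

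We ask how far this method can reduce the number of iterations. Throughout, $\Omega=[0,1]^s$ and $p^0=q_0=1$. For the asymptotic results, $s\to\infty$ and the following holds with a fixed $M$.

**(A)** $f(x)\propto\exp\{V(x)+\sum_{i=1}^s\ell_i(x_i)\}$, where $V$ is measurable, $|V|\le M$, each $\ell_i$ is $M$-Lipschitz, and the variances of the $\ell_i$ under the uniform law sum to at least $s/M$.

Write $\mathrm{Var}_{\beta,i}$ for the variance under the density proportional to $e^{\beta\ell_i}$, and set

$$K_f=\int f\log f,\qquad \lambda(\beta)^2=\sum_{i=1}^s\mathrm{Var}_{\beta,i}(\ell_i),\qquad L=\int_0^1\lambda(\beta)\,d\beta .$$

Under (A), $K_f$ is of order $s$, while $\lambda(\beta)$ and $L$ are of order $\sqrt s$. Let $(Z_j)$ be independent standard normal variables, and define $v^*>0$ by

$$\mathbb E\max_{j\ge1}(Z_j-jv^*)=0.\tag{1}$$

As a function of $v^*\in(0,\infty)$, the left side decreases continuously and strictly from $+\infty$ to $-\infty$, so the root is unique. Numerically, $v^*\approx0.497$.

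We first show that the full histogram needs about $K_f/\log2$ iterations under (A), and that exact knowledge of $p^n$ as a proposal does no better (theorem 1). We then replace it by the product of the $s$ marginal histograms, clipped to a fixed range. With polynomially many copies and a mutation at each step, the distance to $f$ now falls from one to zero at time $(1+o(1))L/v^*$ (theorem 2). Ignoring the dependence in $p^n$ thus saves a factor of order $\sqrt s$ over a perfect estimate. The algorithm contains no temperature, yet its proposals follow the tempering path, at the constant Fisher speed $v^*$.

For a fixed proposal, Brown (2026) proves a cutoff on the logarithmic time scale, in the spirit of Chatterjee & Diaconis (2018). Holden *et al.* (2009) treat adaptive proposals through minorization constants, which are initially exponentially small here. Andrieu & Moulines (2006) and Kim *et al.* (2022) fit parametric proposals by stochastic approximation. Clarté *et al.* (2022) prove mean-field limits and exponential convergence for proposals built from the law of the chain, and discuss the choice $q_n=p^n$. Brown & Rosenthal (2024) give lower bounds for adaptive chains in terms of the tails of $f$. To our knowledge, no sharp high-dimensional convergence time was available in this literature for a sampler that learns its proposal.

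The idea behind the square root comes from genetic algorithms, where recombination is known to speed up selection in this way (Mühlenbein & Schlierkamp-Voosen, 1993; MacKay, 2003, ch. 19; Droste, 2006). Ollivier *et al.* (2017) relate such updates to natural gradient flows. Constant Fisher speed is a standard design rule for tempering (see Chopin *et al.*, 2024). In the present problem a rejected move preserves a point drawn from an older proposal, so $p^n$ is not a product and the dynamics have memory. This memory produces (1). We must also prove convergence of the whole law, and not only of its marginals.

Section 2 treats the full histogram. Section 3 defines the marginal algorithm and gives a lower bound for arbitrary mutation times. Section 4 identifies the speed, and section 5 proves the cutoff. Section 6 gives an example.

## 2. The full histogram as proposal density

Mutation times $0=t_0<t_1<\cdots$ are deterministic, and $q_n=q_{t_k}$ for $t_k\le n<t_{k+1}$. We denote by $p^n$ the density of a remaining copy conditionally on the discarded ones. Given these, the remaining copies are independent Markov chains, and $\|p^n-f\|_{TV}=\int(f-p^n)_+$ is non-increasing in $n$. Clearly

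$$p^{n+1}\le p^n+q_n.\tag{2}$$

For $t_k\le n\le t_{k+1}$ put

$$\Pi_n=(1+n-t_k)\prod_{i=1}^k(1+t_i-t_{i-1}),$$

so that $n+1\le\Pi_n\le2^n$.

Call an adaptation rule *linear* if at each mutation time $t$

$$q_t(y)\le1+\frac1N\sum_{j=1}^N\mathcal K(y,X_t^j),\qquad \mathcal K\ge0,\quad\int_\Omega\mathcal K(y,x)\,dx\le1 .$$

Here the $X_t^j$ are the copies used at time $t$, while $N$ and $\mathcal K$ are deterministic and may depend on $t$. One example is the *full histogram* on cubes of side $h$, with empty classes raised to the level $\min\{1,1/(Nh^s)\}$ and the others scaled down. Another is an estimate with a symmetric non-negative kernel, reflected at the boundary. The *ideal* rule is $q_t=p^t$.

**Lemma 1**

*Let $p$ and $f$ be positive densities. If the chain starts from $p$ and uses the fixed proposal $p$, then $(1-p^d/f)_+\le(1-p/f)_+^{d+1}$ for every $d$.*

*Proof.* Let $R=p(X)/f(X)$ with $X\sim f$. The one-step identity of Holden (1998) reads

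$$\frac{p^{j+1}}f(y)=\frac{p^j}f(y)+\int\Big\{\frac{p^j}f(x)-\frac{p^j}f(y)\Big\}\min\Big\{\frac pf(x),\frac pf(y)\Big\}f(x)\,dx .$$

Thus $p^j/f=G_j(p/f)$, where $G_0(t)=t$ and

$$G_{j+1}(t)=G_j(t)+\mathbb E[(G_j(R)-G_j(t))(R\wedge t)].\tag{3}$$

Each $G_j$ is non-decreasing, by induction, since for $t<t'$

$$\begin{aligned}G_{j+1}(t')-G_{j+1}(t)={}&(G_j(t')-G_j(t))(1-\mathbb E[R\wedge t'])\\&+\mathbb E[(G_j(R)-G_j(t))(R\wedge t'-R\wedge t)].\end{aligned}$$

Replacing $R\wedge t$ by $t$ can therefore only decrease (3). As $\mathbb EG_j(R)=1$, we get $1-G_{j+1}(t)\le(1-t)(1-G_j(t))$. This settles the case $t\le1$. For $t>1$ we have $G_d(t)\ge G_d(1)\ge1$. ∎

**Theorem 1**

*Let $f$ be bounded below by a positive constant.*

*(i) Every linear rule, and the ideal rule, satisfies $\mathbb E\|p^n-f\|_{TV}\ge\int(f-2\Pi_n)_+$.*

*(ii) The ideal rule satisfies $\|p^n-f\|_{TV}\le\int fe^{-\Pi_n/f}$. For fixed $f$ and $n$, the density obtained with the full histogram tends to the ideal one in mean $L^1$ distance, as $h\to0$ and $Nh^s\to\infty$.*

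*(iii) Assume (A) and fix $\eta>0$. If $\log\Pi_n\le(1-\eta)K_f$, then $\mathbb E\|p^n-f\|_{TV}\to1$ for all the rules in (i). If $\log\Pi_n\ge(1+\eta)K_f$, it tends to zero for the ideal rule, and for the full histogram with suitable $h$ and $N$ depending on $f$ and $n$.*

*Proof.* (i) At a mutation time, $\mathbb Eq_t\le1+\|\mathbb Ep^t\|_\infty$. By (2), a stage of $d$ steps multiplies $1+\|\mathbb Ep^t\|_\infty$ by at most $1+d$. Hence $\mathbb Ep^n\le2\Pi_n$, and Jensen's inequality gives the claim.

(ii) Lemma 1, applied to each stage, gives $(1-p^n/f)_+\le(1-1/f)_+^{\Pi_n}$, and hence the bound. Next, an accepted move has density $p(x)\min\{q(y),q(x)f(y)/f(x)\}$. Replacing $(p,q)$ by $(p',q')$ therefore changes the next density, in $L^1$, by at most

$$\|p-p'\|_1+2(1+\|p/f\|_\infty)\|q-q'\|_1 .$$

The mean $L^1$ distance between the modified histogram and the class averages of $p^t$ is at most $(Nh^s)^{-1/2}+2(Nh^s)^{-1}$. Class averaging is an $L^1$ contraction which converges strongly to the identity. The ideal densities are bounded, so induction on $n$ gives the convergence.

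(iii) Let $f_0$ be the product density obtained for $V=0$. Under $f_0$, the variable $\log f_0$ has mean $\int_0^1\beta\lambda(\beta)^2d\beta\asymp s$ and variance $O(s)$. Since $|\log(f/f_0)|\le2M$, we obtain $K_f\asymp s$ and $\mathrm{Var}_f(\log f)=O(s)$. Now apply Chebyshev's inequality in (i) and (ii). ∎

Under (A), it is thus asymptotically optimal to mutate at every step, which gives $n\sim K_f/\log2$. With $k$ mutations we have $\Pi_n\le(1+n/(k+1))^{k+1}$, so a bounded number of mutations leaves the convergence time exponential in $s$.

## 3. Marginal histograms as proposal densities

From now on we assume (A), fix $B\ge e^M$, and take

$$1/h\in\mathbb N,\qquad h\le1/s,\qquad Nh\ge s^2.\tag{4}$$

For instance, $h=1/s$ and $N=s^3$. At a mutation time $n$, let $H_{n,i}$ be the histogram, with class width $h$, of the $i$th coordinates of $N$ copies. These copies are then discarded. The *marginal algorithm* uses

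$$q_n(x)=\prod_{i=1}^sg_{n,i}(x_i),\qquad g_{n,i}=\min\{B\alpha,\max\{\alpha,H_{n,i}\}\},\tag{5}$$

where $\alpha=\alpha_{n,i}\in[1/B,1]$ is chosen so that $\int g_{n,i}=1$. Such a value exists by continuity.

Constants $c,C>0$, and those implicit in $\asymp$, depend only on $M$ and $B$. The dimension is always taken large enough. We write $K(p,q)=\int p\log(p/q)$.

Let $\mathcal H$ be the space of $s$-tuples of functions on $[0,1]$ that are constant on each class, with inner product $\langle\psi,\psi'\rangle=\sum_i\int\psi_i\psi'_i$. Products and logarithms of tuples are taken componentwise. For $x\in\Omega$ we write $\psi(x)=\sum_i\psi_i(x_i)$.

Let $\mathcal G\subset\mathcal H$ consist of the tuples of densities satisfying $\max g_i\le B\min g_i$ for each $i$. Their values lie in $[1/B,B]$. The set $\mathcal G$ is convex, and it is closed under normalized weighted geometric means. For $g\in\mathcal G$ let $q_g$ be the product density. If $Y\sim q_g$ and $g'\in\mathcal G$, then

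$$\mathbb E\psi(Y)=\langle g,\psi\rangle,\qquad\mathrm{Var}\,\psi(Y)\le B\|\psi\|^2,\qquad K(q_g,q_{g'})\asymp\|g-g'\|^2.\tag{6}$$

Let $\bar\ell_i$ be the class average of $\ell_i$, and define $\varphi\in\mathcal G$ by $\varphi_i\propto e^{\bar\ell_i}$. By (4), $\log(f/q_\varphi)$ has oscillation, and hence absolute value, at most $4M$.

Let $m_n\in\mathcal H$ collect the class averages of the marginals of $p^n$, so that $\mathbb E\psi(X_n)=\langle m_n,\psi\rangle$ given the discarded copies. Set $H_0=m_0=g_0=1$. At each mutation, $\mathbb E\|H_n-m_n\|^2\le s/(Nh)\le1/s$. Put $\delta=s^{-1/5}$ and $\bar n=\lceil4L\rceil$. By Markov's inequality, the event

$$\mathcal E=\{\|H_{t_k}-m_{t_k}\|\le\delta\text{ for all }k\le\bar n\}$$

has probability $1-O(s^{-1/10})$. In the proofs below we fix a realization of the discarded copies in $\mathcal E$. The proposals are then deterministic, and $\mathbb P$ and $\mathbb E$ refer to one remaining chain.

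**Lemma 2**

*Let $g$ be obtained from a tuple of histograms $H$ by (5). For every $g'\in\mathcal G$,*

$$\langle H-g,\log(g'/g)\rangle\le0,\qquad\|g-g'\|\le B^2\|H-g'\|.$$

*Proof.* The positive and negative parts of $H_i-g_i$ have a common mass $m$. They are carried by $\{g_i=B\alpha\}$ and $\{g_i=\alpha\}$ respectively. Hence

$$\int(H_i-g_i)\log g_i=m\log B\ge\int(H_i-g_i)\log g'_i,$$

which is the first claim. The second follows from

$$B^{-1}\|g'-g\|^2\le\langle g'-g,\log(g'/g)\rangle\le\langle g'-H,\log(g'/g)\rangle\le B\|g'-H\|\,\|g'-g\|.\qquad∎$$

The next lemma is a variant of the familiar bound on the information gained by selecting one of several independent draws.

**Lemma 3**

*If the proposal is $q$ at steps $n,\dots,n+d-1$, then $K(p^{n+d},q)\le K(p^n,q)+\log(1+d)$.*

*Proof.* Consider the vector $(X_n,Y_n,\dots,Y_{n+d-1})$. Let $P$ be its density after the cyclic shift that brings the selected point $X_{n+d}$ to the front. Let $S$ be its density after a uniformly random cyclic shift, and let $Q=q^{\otimes(d+1)}$. Then $P\le(1+d)S$. The function $\log(S/Q)$ is shift invariant, so it has the same mean under $P$ and $S$. By marginalization and convexity,

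$$K(p^{n+d},q)\le K(P,Q)\le\log(1+d)+K(S,Q)\le\log(1+d)+K(p^n,q).\qquad∎$$

**Proposition 1**

*Assume (A) and (4), with arbitrary deterministic mutation times. On $\mathcal E$, for $k\le\bar n$,*

$$K(p^{t_k},q_{t_k})+c\sum_{i=1}^k\|g_{t_i}-g_{t_{i-1}}\|^2\le2\log\Pi_{t_k}.\tag{7}$$

*Moreover, there is $c_0>0$ such that $\|p^n-f\|_{TV}\to1$ in probability whenever $t_k<n\le t_{k+1}$ and $(k+1)\log\Pi_n\le c_0s$.*

*Proof.* Let $t=t_i$, $g=g_t$ and $g'=g_{t_{i-1}}$. By lemma 2 and (6),

$$\begin{aligned}K(p^t,q_g)-K(p^t,q_{g'})=\langle m_t,\log(g'/g)\rangle&\le-K(q_g,q_{g'})+B\delta\|g-g'\|\\&\le-c\|g-g'\|^2+C\delta^2 .\end{aligned}$$

Add lemma 3, use $C\delta^2\le\log2$, and sum over $i$ to obtain (7).

For the second claim, $\log\Pi_n\ge(k+1)\log2$, so $k\le\bar n$ when $c_0$ is small. By (7) and the Cauchy–Schwarz inequality, $\|g_j-g_0\|^2\le Cc_0s$ for $j<n$. On the other hand, (A) gives $\|g_0-\varphi\|^2\ge cs$. For small $c_0$, every $g_j$ with $j<n$ is therefore at distance at least $c\sqrt s$ from $\varphi$. Hellinger affinities multiply over coordinates, so $\int\min\{q_j,q_\varphi\}\le e^{-cs}$. By (2),

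$$\int\min\{p^n,f\}\le(n+1)e^{4M-cs}\le e^{4M+(c_0-c)s},$$

which tends to zero for small $c_0$. ∎

Since $k+1\le n$ and $\Pi_n\le\min\{2^n,(n+1)^{k+1}\}$, no schedule converges in $o(\sqrt s)$ steps. Convergence in polynomial time requires a number of mutations of order at least $\sqrt{s/\log s}$.

## 4. Speed of the adaptation

In this section and the next, $t_k=k$ for all $k$.

### 4.1. The tempering path

For $g\in\mathcal G$ define

$$w(g)_i=\log\frac{\varphi_i}{g_i}-\int g_i\log\frac{\varphi_i}{g_i},\qquad\sigma(g)^2=\langle g,w(g)^2\rangle .$$

For $g\ne\varphi$, let $u(g)=w(g)/\sigma(g)$ and $e(g)=g\,u(g)$. Thus $u(g)$ is the standardized log importance weight. We have $|w(g)_i|\le2\log B$, $\langle g,u(g)\rangle=0$ and $\langle e(g),u(g)\rangle=1$. Both $u(g)$ and $e(g)$ have norm at most $\sqrt B$.

The maps $w$, $gw$ and $\sigma=\|\sqrt g\,w\|$ are $C$-Lipschitz on $\mathcal G$, and $\langle\varphi-g,w(g)\rangle\ge\|\varphi-g\|^2/B$. Consequently

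$$\sigma(g)\asymp\|g-\varphi\|,\qquad\|u(g)-u(g')\|+\|e(g)-e(g')\|\le\frac{C\|g-g'\|}{\sigma(g)}.\tag{8}$$

Define $\bar\lambda$ and $\bar L$ like $\lambda$ and $L$, with $\bar\ell_i$ in place of $\ell_i$. Then $\bar\lambda^2=\lambda^2+O(sh)$, so $\bar L=L+o(1)$. For $t=\int_0^\beta\bar\lambda$, let $\Gamma(t)\in\mathcal G$ have components proportional to $e^{\beta\bar\ell_i}$. Direct calculation gives, for $0\le t<\bar L$,

$$\Gamma(0)=g_0,\qquad\Gamma'(t)=e(\Gamma(t)),\qquad\sigma(\Gamma(t))=(1-\beta)\bar\lambda(\beta)\asymp\bar L-t.\tag{9}$$

Write $w_n,\sigma_n,u_n,e_n$ for the values of these maps at $g_n$. Then

$$|\Lambda_n-\{w_n(Y_n)-w_n(X_n)\}|\le4M.\tag{10}$$

We split the motion of $g_n$ into a part along $e_n$ and a remainder:

$$v_n=\langle g_{n+1}-g_n,u_n\rangle,\qquad\mu_n=\sum_{0\le j<n}v_j,\qquad z_n=g_n-\sum_{0\le j<n}v_je_j .$$

The starting point is treated as a proposal with index $-1$. Thus $Y_{-1}=X_0$, $g_{-1}=g_0$, $v_{-1}=\mu_{-1}=0$ and $z_{-1}=z_0$. Let $\tau_n<n$ be the index of the last accepted proposal, so that $X_n=Y_{\tau_n}$.

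Fix $\varepsilon\in(0,1)$ and put

$$A=\lceil\log s\rceil,\qquad n_1=\bar n\wedge\inf\{n:\sigma_n\le\varepsilon\sqrt s\}.$$

We write $\tilde O(x)$ for a number or vector of size at most $C_\varepsilon x(\log s)^C$, where $C_\varepsilon$ depends only on $M,B,\varepsilon$. The same convention applies to $c_\varepsilon>0$.

### 4.2. Two lemmas

The first lemma will show that the remainder $z_n$ hardly moves.

**Lemma 4**

*Let $n\ge1$, and let $z_{-1}=z_0,z_1,\dots,z_n$ be points of $\mathcal H$ with diameter at most $R$. Suppose that $\|z_j-\mathbb Ez_{\tau_j}\|\le\xi$ for $1\le j\le n$, and that $\mathbb P(\tau_{j+A}=\tau_j)\le\rho$ for $0\le j\le n-A$. Then*

$$\|z_n-z_{n-1}\|\le(A+3)\xi+R\sqrt\rho .$$

*Proof.* Put $\bar z_j=\mathbb Ez_{\tau_j}$, $U_j=\mathbb E\|z_{\tau_j}-\bar z_j\|^2$ and

$$D_j=\|\bar z_{j+1}-\bar z_j\|^2+\mathbb E\big[\|z_{\tau_j}-\bar z_j\|^2;\ \tau_{j+1}=j\big].$$

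We have $\mathbb E\|z_{\tau_{j+1}}-\bar z_j\|^2=U_{j+1}+\|\bar z_{j+1}-\bar z_j\|^2$. Splitting the left side according to whether $Y_j$ is accepted gives

$$U_{j+1}+D_j\le U_j+\xi^2.\tag{11}$$

If the first acceptance from step $j$ onwards occurs at step $l<j+A$, then

$$z_{\tau_j}-\bar z_j=(z_{\tau_l}-\bar z_l)+\sum_{r=j}^{l-1}(\bar z_{r+1}-\bar z_r).$$

This sum has at most $A$ terms, so $U_j\le A\sum_{l=j}^{j+A-1}D_l+\rho R^2$ for $j\le n-A$. Summing (11) over $A$ steps now yields

$$U_{j+A}\le(1-1/A)U_j+A\xi^2+\rho R^2/A .$$

Since $U_0=0$, (11) also gives $U_j\le A\xi^2$ for $j<A$. By induction, $U_j\le A^2\xi^2+\rho R^2$ for all $j\le n$. Finally, $\|z_n-z_{n-1}\|\le2\xi+D_{n-1}^{1/2}$ and $D_{n-1}\le U_{n-1}+\xi^2$. ∎

We shall use the following normal approximation (Chen *et al.*, 2011, ch. 3). Consider a sum of independent centred variables with total variance one. Its Kolmogorov and $L^1$-Wasserstein distances to the standard normal law are at most an absolute constant times the sum of the third absolute moments.

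Let $(\mathrm C_n)$ be the condition

$$1/3\le v_j\le1\quad\text{and}\quad\|z_{j+1}-z_j\|\le1\qquad\text{for }0\le j<n .$$

**Lemma 5**

*On $\mathcal E$, if $n<n_1$ and $(\mathrm C_n)$ holds, then*

*(a) $\mathbb P(\tau_{n+1}\le n-A)\le s^{-10}$;*

*(b) $z_{n+1}=\mathbb Ez_{\tau_{n+1}}+\tilde O(s^{-1/10})$;*

*(c) $\mu_{n+1}=\mathbb E\max_{-1\le k\le n}(\mu_k+Z_k)+\tilde O(s^{-1/10})$.*

*Proof.* For $j\le n$, the components of $u_j$ are bounded by $C_\varepsilon/\sqrt s$. If $j,k\le n$ and $|j-k|\le2A$, then $(\mathrm C_n)$ gives $\|g_j-g_k\|\le CA$. By (6) and (8), it follows that

$$\begin{gathered}\|u_j-u_k\|+\|e_j-e_k\|=\tilde O(s^{-1/2}),\\ \mathbb Eu_j(Y_k)=\mu_k-\mu_j+\tilde O(s^{-1/2}),\qquad\mathrm{Var}\,u_j(Y_k)=1+\tilde O(s^{-1/2}).\end{gathered}\tag{12}$$

For the mean, we have written $\langle g_k-g_j,u_j\rangle$ as a sum over increments, and replaced $u_j$ by $u_r$ in the $r$th increment.

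*Step 1: old points do not survive.* If $A\le j-k\le2A$ and $j\le n$, then $\mu_j-\mu_k\ge(A-1)/3$. Hoeffding's inequality and (12) give

$$\mathbb P\{u_j(Y_j)-u_j(Y_k)\le1\}\le e^{-c_\varepsilon A^2}.\tag{13}$$

If $\tau_{n+1}=k\le n-A$, then $Y_{k+A}$ was rejected in favour of $Y_k$. By (10), the event in (13) then occurs with $j=k+A$. Summing over $k$ proves (a).

*Step 2: the chain selects a maximum.* Put $u=u_n$, $\tau=\tau_{n+1}$ and

$$J=\{k\ge-1:n-2A<k\le n\},\qquad n_0=\max\{0,n-A+1\}.$$

Realize acceptance at step $j$ as the event $\Lambda_j+\zeta_j\ge0$, with independent standard exponential $\zeta_j$. Let $(Z'_k)$ be further independent standard normal variables, and let $\hat\tau$ maximize $u(Y_k)+\delta Z'_k$ over $J$. With probability $1-\tilde O(\delta)$, all of the following hold:

- $|u(Y_k)-u(Y_l)|>2A\delta$ and $|Z'_k|\le A$ for distinct $k,l\in J$;
- $|(u_j-u)(Y_j)-(u_j-u)(Y_k)|+(4M+\zeta_j)/\sigma_j\le\delta$ for $k<j$ in $J$;
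- $\tau_{n_0}\in J$, and $u(Y_n)>u(Y_k)$ for all $k\in J$ with $k\le n-A$.

The first follows from the Kolmogorov bound and the normal tail bound. The second follows from Markov's inequality, since its left side has mean $\tilde O(s^{-1/2})$ by (12). The third follows from (13) and, if $n_0>0$, from (a) at time $n_0-1$.

On this event, each step from $n_0$ to $n$ keeps the point with the larger value of $u$. Thus $\tau$ maximizes $u(Y_k)$ over $\{\tau_{n_0},n_0,\dots,n\}$, and hence over $J$. In particular,

$$\mathbb P(\tau\ne\hat\tau)=\tilde O(\delta).\tag{14}$$

*Step 3: selection acts in the direction $e_n$.* Let $\psi\in\mathcal H$ have norm one, and put $\Psi_k=\psi(Y_k)-\langle g_k,\psi\rangle$. By (6), (a), (14) and the Cauchy–Schwarz inequality,

$$\langle m_{n+1}-\mathbb Eg_\tau,\psi\rangle=\sum_{k\le n}\mathbb E[\Psi_k;\tau=k]=\sum_{k\in J}\mathbb E[\Psi_k\,\chi_k(u(Y_k))]+\tilde O(s^{-1/10}),$$

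where $\chi_k(u(Y_k))=\mathbb P(\hat\tau=k\mid Y_k)$. The function $\chi_k$ is a mixture of normal distribution functions with scale $\delta$. Hence $0\le\chi'_k\le\delta^{-1}$ and $|\chi''_k|\le\delta^{-2}$.

Write $\Psi_k$ as a sum over coordinates. In the $i$th term, expand $\chi_k$ to first order about $u(Y_k)$ minus its $i$th summand. That point is independent of the $i$th coordinate, so the term of order zero has mean zero. The remainder contributes at most $C_\varepsilon\delta^{-2}s^{-1}\|\psi_i\|_{L^2}$. Restoring the $i$th summand inside $\mathbb E\chi'_k$ costs the same amount. Since $\sum_i\|\psi_i\|_{L^2}\le\sqrt s$ and $\delta^{-2}s^{-1/2}=s^{-1/10}$,

$$\mathbb E[\Psi_k\,\chi_k(u(Y_k))]=\mathbb E\chi'_k(u(Y_k))\ \mathrm{Cov}(\psi(Y_k),u(Y_k))+\tilde O(s^{-1/10}).$$

Now $\mathrm{Cov}(\psi(Y_k),u_k(Y_k))=\langle e_k,\psi\rangle$. By (12), the covariance in the last display is therefore $\langle e_n,\psi\rangle+\tilde O(s^{-1/2})$. All these bounds are uniform in $\psi$, so

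$$m_{n+1}=\mathbb Eg_\tau+\kappa e_n+\tilde O(s^{-1/10}),\qquad\kappa=\sum_{k\in J}\mathbb E\chi'_k(u(Y_k))\in[0,2A/\delta].\tag{15}$$

*Step 4: clipping is negligible.* For $k\in J$, let $\tilde g_k$ be the componentwise normalization of $g_k\exp(\kappa u_k)$. It is a weighted geometric mean of $g_k$ and $\varphi$, because $\kappa\le\sigma_k$. So it belongs to $\mathcal G$. Expanding the exponential gives

$$\|\tilde g_k-g_k-\kappa e_k\|\le C_\varepsilon\kappa^2/\sqrt s=\tilde O(s^{-1/10}).$$

For $k\notin J$ let $\tilde g_k=g_k$. By (a), (12) and (15), $m_{n+1}$ is within $\tilde O(s^{-1/10})$ of $\mathbb E\tilde g_\tau\in\mathcal G$. The same is true of $H_{n+1}$, and then of $g_{n+1}$ by lemma 2. Hence

$$g_{n+1}=m_{n+1}+\tilde O(s^{-1/10})=\mathbb Eg_\tau+\kappa e_n+\tilde O(s^{-1/10}).\tag{16}$$

Taking the inner product with $u$, and using (a) and (12), gives $\kappa=\mu_{n+1}-\mathbb E\mu_\tau+\tilde O(s^{-1/10})$. Claim (b) now follows from (16), (a) and (12), on taking expectations in

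$$z_{n+1}-z_\tau=g_{n+1}-g_\tau-(\mu_{n+1}-\mu_\tau)e_n+\sum_{r=\tau}^{n-1}v_r(e_n-e_r).$$

*Step 5: the scalar recursion.* By (16), $v_n=\mathbb Eu(X_{n+1})+\tilde O(s^{-1/10})$. On the event of step 2, $u(X_{n+1})=\max_Ju(Y_k)$. The contribution of the complement is $\tilde O(s^{-1/10})$. Indeed, on $\{\tau\in J\}$ we use the Cauchy–Schwarz inequality and $\mathbb E\max_Ju(Y_k)^2=\tilde O(1)$. On $\{\tau\notin J\}$ we use (a) and $|u(x)|\le C_\varepsilon\sqrt s$.

By (12) and the Wasserstein bound, the independent variables $u(Y_k)$, $k\in J$, can be coupled to the $\mu_k-\mu_n+Z_k$ with $L^1$ errors $\tilde O(s^{-1/2})$. Therefore

$$\mu_{n+1}=\mathbb E\max_{k\in J}(\mu_k+Z_k)+\tilde O(s^{-1/10}).$$

Including the earlier indices raises this expectation by at most $\sum_{k\le n-2A}\mathbb E(\mu_k-\mu_n+Z_k-Z_n)_+$. By $(\mathrm C_n)$ this is at most $s^{-10}$, which proves (c). ∎

### 4.3. The limiting motion

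**Proposition 2**

*Assume (A) and (4), with a mutation at each step. On $\mathcal E$, uniformly for $n\le n_1$, we have $\mu_n<\bar L$ and*

$$\mu_n=v^*n+\tilde O(s^{2/5}),\qquad\|g_n-\Gamma(\mu_n)\|=\tilde O(s^{2/5}).$$

*Moreover, $n_1<3\bar L$ and $|n_1-L/v^*|\le C\varepsilon\sqrt s$ for large $s$, where $C$ does not depend on $\varepsilon$.*

*Proof.* We first show that $(\mathrm C_n)$ implies $(\mathrm C_{n+1})$ for $n<n_1$; the condition $(\mathrm C_0)$ is empty. Let $W_n=\max_{-1\le k<n}(\mu_k+Z_k)$. Lemma 5(c) at time $n-1$ gives $\mathbb EW_n=\mu_n+\tilde O(s^{-1/10})$, and this is trivial for $n=0$. Using lemma 5(c) again at time $n$,

$$v_n=\mathbb E(\mu_n+Z_n-W_n)_++\tilde O(s^{-1/10})=\tfrac12\mathbb E|Z_n-(W_n-\mathbb EW_n)|+\tilde O(s^{-1/10}).$$

By Jensen's inequality, the main term is at least $\frac12\mathbb E|Z_n|=(2\pi)^{-1/2}>1/3$. It is at most $2^{-1/2}$, because a 1-Lipschitz function of a standard normal vector has variance at most one (Boucheron *et al.*, 2013, ch. 3). Hence $1/3\le v_n\le1$.

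By lemma 5(a) and (b) at all times up to $n$, lemma 4 applies to $z_{-1},\dots,z_{n+1}$ with $R=C\sqrt s$ and $\rho=s^{-10}$. It gives

$$\|z_{n+1}-z_n\|=\|g_{n+1}-g_n-v_ne_n\|=\tilde O(s^{-1/10}).\tag{17}$$

This proves $(\mathrm C_{n+1})$. The constants do not grow during the induction, since lemma 5 uses only the numerical bounds in $(\mathrm C_n)$.

Next we identify the speed. By (1), $\mathbb E\max_{-1\le k<n}(v^*k+Z_k)=v^*n-\theta_n$, where

$$0\le\theta_n\le\sum_{j>n+1}\mathbb E(Z_j-Z_1-(j-1)v^*)_+ .$$

In particular $\sum_n\theta_n<\infty$. Lemma 5(c) gives

$$|\mu_n-v^*n|\le\max_{-1\le k<n}|\mu_k-v^*k|+\theta_n+\tilde O(s^{-1/10}).$$

As $n\le C\sqrt s$, the estimate of $\mu_n$ follows.

Now let $d_n=\|g_n-\Gamma(\mu_n)\|$, so that $d_0=0$. Suppose that $n<n_1$, $\mu_n<\bar L$ and $d_n\le s^{9/20}$. Then $\sigma(\Gamma(\mu_n))\ge\varepsilon\sqrt s/2$, and (9) shows that $\mu_{n+1}<\bar L$. By (8), (9) and (17),

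$$d_{n+1}\le d_n+\int_{\mu_n}^{\mu_{n+1}}\|e_n-e(\Gamma(t))\|\,dt+\tilde O(s^{-1/10})\le\Big(1+\frac{C_\varepsilon}{\sqrt s}\Big)d_n+\tilde O(s^{-1/10}).$$

Iterating at most $C\sqrt s$ times gives $d_n=\tilde O(s^{2/5})$, so the supposition persists up to time $n_1$.

Finally, $n_1\le3\mu_{n_1}<3\bar L<\bar n$, whence $\sigma_{n_1}\le\varepsilon\sqrt s$. Thus $\sigma(\Gamma(\mu_{n_1}))\le2\varepsilon\sqrt s$, and (9) gives $0<\bar L-\mu_{n_1}\le C\varepsilon\sqrt s$. The estimate of $n_1$ follows. ∎

## 5. Convergence to the target

At time $n_1$ the proposal is still almost singular with respect to $f$. We now show that a further $O(\varepsilon\sqrt s)$ steps suffice. Put

$$F_n=K(p^n,f),\qquad b_n=\mathbb E\big(w_n(Y_n)-w_n(X_n)\big)_+ .$$

**Lemma 6**

*On $\mathcal E$, for $n<\bar n$,*

$$F_{n+1}\le F_n-(b_n-C)_+,\tag{18}$$

$$\sigma_n+\mathbb E[w_n(X_n)_+]\le C(1+b_n),\tag{19}$$

$$F_n\le C(\sqrt s+\sigma_n^2)+b_n.\tag{20}$$

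*Proof.* Each kernel preserves $f$, so $F_{n+1}\le F_n$. Also,

$$F_{n+1}-F_n=K(p^{n+1},q_n)-K(p^n,q_n)-\mathbb E[\Lambda_n\min\{1,e^{\Lambda_n}\}].$$

Lemma 3, the inequality $x\min\{1,e^x\}\ge x_+-1$ and (10) give (18).

By lemma 2 with $g'=\varphi$,

$$\mathbb Ew_n(X_n)=\langle m_n-g_n,w_n\rangle\le\langle m_n-H_n,w_n\rangle\le C\delta\sigma_n,$$

while $\mathbb Ew_n(Y_n)=0$. Jensen's inequality, applied to each of the independent variables $X_n$ and $Y_n$ in turn, gives

$$b_n+C\delta\sigma_n\ge\max\{\mathbb E[w_n(Y_n)_+],\ \mathbb E[w_n(X_n)_+]\}.$$

The variable $w_n(Y_n)$ is a sum of bounded independent centred terms, so its fourth moment is at most $3\sigma_n^4+C\sigma_n^2$. By Hölder's inequality,

$$\mathbb E[w_n(Y_n)_+]=\tfrac12\mathbb E|w_n(Y_n)|\ge\frac{\sigma_n^2}{2\sqrt{3\sigma_n^2+C}}\ge\frac{\sigma_n}4-C .$$

Since $\delta\to0$, (19) follows. Lastly,

$$F_n\le4M+K(p^n,q_\varphi)=4M+K(p^n,q_n)+K(q_n,q_\varphi)-\mathbb Ew_n(X_n).$$

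Here $K(p^n,q_n)\le C\sqrt s$ by (7), and $K(q_n,q_\varphi)\le C\sigma_n^2$ by (6) and (8). The last term is at most $b_n$. ∎

**Proposition 3**

*Under the assumptions of proposition 2, there is $C_0=C_0(M,B)$ with the following property. For each small enough $\varepsilon$ and all large $s$, on $\mathcal E$,*

$$\|p^{n_2}-f\|_{TV}\le C_\varepsilon/\log s,\qquad n_2=n_1+\lceil C_0\varepsilon\sqrt s\rceil .$$

*Proof.* By (18) and (20), $F_{n_1+1}\le C\varepsilon^2s$. By (19) and (20), $F_n\le C_1(\sqrt s+b_n^2)$ for a constant $C_1=C_1(M,B)$.

Call a time $n$ with $n_1<n<\bar n$ *bad* if $b_n>1/\varepsilon$. For small $\varepsilon$, (18) gives $F_n-F_{n+1}\ge b_n/2$ at such a time. There are two cases.

- If $F_n>2C_1\sqrt s$, then $b_n\ge c\sqrt{F_n}$, so $\sqrt{F_n}-\sqrt{F_{n+1}}\ge c$. This happens at most $C\varepsilon\sqrt s$ times.
- If $F_n\le2C_1\sqrt s$, then $F_n$ decreases by at least $1/(2\varepsilon)$. This happens at most $4C_1\varepsilon\sqrt s$ times.

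For a suitable $C_0$, the interval $(n_1,n_2)$ therefore contains a deterministic set $I$ of at least $\varepsilon\sqrt s$ times that are not bad. Here $n_2\le\bar n$ for small $\varepsilon$, because $n_1<3\bar L$.

Run a second chain $X'_n$, started from $f$, with the same proposals $Y_n$ and the same variables $\zeta_n$. It has density $f$ at all times. The two chains coincide once they have accepted the same proposal. Put $Q_n=w_n(X_n)_++w_n(X'_n)_+$. By (6), (8) and $f\le e^{4M}q_\varphi$,

$$\mathbb E|w_n(X'_n)|\le C(\sigma_n+\sigma_n^2).$$

Hence (19) gives $\sigma_n+\mathbb EQ_n\le C_\varepsilon$ for $n\in I$. By Markov's inequality, with probability at least $1-C_\varepsilon/\log s$ we have $Q_n\le\frac14\log s$ for at least half of the times in $I$.

At each such time, given the past, both chains accept with probability at least

$$e^{-4M-Q_n}\,\mathbb Ee^{-|w_n(Y_n)|}\ge e^{-4M-Q_n-\sigma_n}\ge c_\varepsilon s^{-1/4}.$$

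It follows that

$$\mathbb P(X_{n_2}\ne X'_{n_2})\le C_\varepsilon/\log s+(1-c_\varepsilon s^{-1/4})^{\varepsilon\sqrt s/2}.\qquad∎$$

**Theorem 2**

*Assume (A). Run the marginal algorithm (5) from the uniform law, with a fixed $B\ge e^M$, parameters satisfying (4), and a mutation at each step. For every fixed $\eta\in(0,1)$, as $s\to\infty$,*

$$\|p^n-f\|_{TV}\longrightarrow\begin{cases}1&\text{if }n\le(1-\eta)L/v^*,\\0&\text{if }n\ge(1+\eta)L/v^*,\end{cases}$$

*in probability. The same limits hold for the unconditional law of $X_n$.*

*Proof.* Since $L\ge c\sqrt s$, proposition 2 allows us to choose $\varepsilon$ so that, on $\mathcal E$ and for large $s$,

$$(1-\eta)L/v^*\le n_1\le n_2\le(1+\eta)L/v^* .$$

The second limit follows from proposition 3 and the monotonicity of the distance. It passes to the unconditional law by convexity.

For the first limit, consider the deterministic set

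$$S=\{x\in\Omega:\bar\ell(x)\ge\langle\varphi,\bar\ell\rangle-s^{3/4}\}.$$

Under any $q_g$ with $g\in\mathcal G$, the variance of $\bar\ell$ is at most $Cs$. Chebyshev's inequality and $f\le e^{4M}q_\varphi$ thus give $f(S)\to1$.

Let $k\le(1-\eta)L/v^*$. Proposition 2 gives $\bar L-\mu_k\ge\eta L/2$ and $\langle g_k-\Gamma(\mu_k),\bar\ell\rangle=o(s)$. The derivative of $t\mapsto\langle\Gamma(t),\bar\ell\rangle$ is $\bar\lambda(\beta)\ge c\sqrt s$. Therefore $\langle\varphi-g_k,\bar\ell\rangle\ge c\eta s$, and $q_k(S)\le C/(\eta^2s)$. By (2), $p^n(S)\le C/(\eta^2\sqrt s)$ on $\mathcal E$. Since $\mathbb P(\mathcal E)\to1$ and $S$ is deterministic, this proves the first limit for both laws. ∎

## 6. An example

Take $f(x)\propto\exp(a\sum_ix_i)$ with $a>0$ fixed. Then

$$K_f=s\Big\{\frac a{1-e^{-a}}-1-\log\frac{e^a-1}a\Big\},\qquad L=\sqrt s\int_0^a\Big\{\frac1{t^2}-\frac1{4\sinh^2(t/2)}\Big\}^{1/2}dt .$$

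Table 1 evaluates theorems 1 and 2 for $a=4$. Its entries are asymptotic values with rounded constants, and do not come from simulation.

*Table 1. Number of iterations needed to reach the target*

| Proposal | Iterations as $s\to\infty$ |
|---|---|
| Uniform, no mutation | $\exp(0.48\,s)$, on the logarithmic scale |
| Full histogram with the best tuning, or $p^n$ itself | $0.69\,s$ |
| Marginal histograms, $h=1/s$ and $N=s^3$ | $2.1\sqrt s$ |

The last line uses $O(s^{7/2})$ copies, each run for $O(\sqrt s)$ steps. This makes $O(s^4)$ evaluations of $f$ in all, including those of the discarded chains.

## 7. Conclusion

For targets satisfying (A) and a uniform start, more copies, finer classes or better mutation times cannot bring the full histogram algorithm below about $K_f/\log2$ iterations. The obstacle is that a linear estimate lets the height of the mean density do no more than roughly double at each step. A product of marginals escapes this obstacle, because it combines coordinates that were selected in different copies. It converges at time $L/v^*$, and the order $\sqrt s$ is optimal over its mutation schedules.

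These results count iterations. We have not tried to minimize the number of copies, and for nearly product targets one may prefer to update a few coordinates at a time (Lee & Neal, 2018). The lower bounds concern the adaptation rules defined above, and do not cover proposals fitted directly to values of $f$. It remains open whether (1) also gives the speed for targets with extensive local dependence, when the proposal is fitted in a matching graphical model.
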